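# Minimax Limits of Cox Regression with Unlabelled Changes of Baseline Hazard in Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer Cox regression tolerates different baseline hazards when each sub-dataset is homogeneous, but Zhou and Song (2017) found that one sub-dataset straddling two cohorts can spoil the inference. This paper determines how far any method can repair this. We consider $n$ records whose baseline hazard changes at no more than $L$ unknown positions, with $L$ given. Covariates are bounded and identically distributed, follow-up is finite, and the baseline hazards lie between two positive constants but are otherwise arbitrary. Root-$n$ estimation is possible if and only if $L=O(n^{1/2})$. When $M=L/n^{1/2}\to\infty$, summing partial scores gives a worst-case error of order at least $L/n$ for every fixed partition, which is far from optimal. Over a ball around the origin, the minimax rate is $n^{-1/2}M^{1/3}$ for a binary covariate. It is $n^{-1/2}M^{2/7}$ for a scalar covariate with three or more values, and for covariates with a density bounded below on a convex support. Over a ball excluding the origin, the rate is $n^{-1/2}M^{1/(2J-1)}$ for a scalar covariate with $J$ values, and $n^{-1/2}\exp[\{1+o(1)\}(2\log\rho\,\log M)^{1/2}]$ in the continuous case, with $\rho$ explicit. In the last case a nearly parametric rate survives even when every subject has a separate baseline hazard.

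## 1. Introduction

Large survival databases are often assembled by appending one cohort to another. They are then cut into sub-datasets by a distributed file system that knows nothing about where the cohorts end. Divide-and-conquer methods fit a model to each sub-dataset and combine the fits (Lin and Xi, 2011; Liu et al., 2015). Zhou and Song (2017) developed such a method for general estimating functions, based on a Rao-type confidence distribution (Rao-CD), and applied it to the Cox model.

Their method gives each sub-dataset its own baseline hazard, and hence some protection against heterogeneity. Their experiment with two concatenated cohorts (Section 7.3 of that paper) shows that the protection is fragile. When the cohort boundary coincided with a cut, nominal 95% intervals had coverage between 94% and 97%. When it fell inside one of five sub-datasets, the coverage was 73%. They left this issue for further study.

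We consider records stored in the order $i=1,\dots,n$, where subject $i$ has covariate vector $X_i$ and hazard function
$$\lambda_i(t)\exp(\theta^TX_i).\tag{1}$$
The baseline $\lambda_i$ differs from $\lambda_{i+1}$ for at most $L$ unknown indices. Two questions arise.

(a) How many unlabelled changes can be tolerated, by any method, without losing the root-$n$ rate?

(b) Beyond that number, what is the best attainable accuracy, and can it be reached by choosing the number of sub-datasets well?

Work on distributed inference under heterogeneity, such as Gu and Chen (2023), takes the homogeneous groups as known. When heterogeneity is ignored, the partial likelihood estimator is typically attenuated (Gail et al., 1984; Struthers and Kalbfleisch, 1986).

The closest earlier results concern the mixed proportional hazards model, in which the $\lambda_i$ are random multiples of one function. That model is identified when the multiplier has a finite mean (Elbers and Ridder, 1982), and need not be otherwise (Hougaard, 1986). For Weibull baselines, Hahn (1994) showed that the information is singular, and Ishwaran (1996) gave lower bounds on the rate. Ridder and Woutersen (2003) restored non-singularity by restricting a parametric baseline near time zero. Honoré (1990) and Horowitz (1999) constructed estimators from the shortest durations, the latter reaching rates arbitrarily close to $n^{-2/5}$ with a smooth nonparametric baseline. In (1) the baselines need be neither proportional nor smooth, and we know of no earlier minimax theory in terms of $L$.

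A heuristic argument explains our answers. Write $r=\exp(\theta^Tx)$. A subject with cumulative baseline $\Lambda$ has failure density $r\lambda(t)e^{-r\Lambda(t)}$. After division by $r$, an average of such densities is a power series in $r$ whose $k$th coefficient is $O(t^k)$. A small rescaling of $\theta$ contributes instead a multiple of $\log r$. The data can therefore reveal the part of $\log r$ that polynomials fail to reproduce, and at early times heterogeneity can supply only polynomials of low degree.

For bounded, identically distributed covariates, finite follow-up and hazards bounded above and below, the findings have four aspects.

(i) *Threshold.* The root-$n$ rate is attainable exactly when $L=O(n^{1/2})$.

(ii) *Suboptimality of splitting.* Past this threshold, no fixed partition brings the worst-case error of the summed partial score estimator below order $L/n$.

(iii) *Optimality.* We give matching bounds for scalar discrete covariates and for covariates with a density bounded below on a convex support. They match up to constants, except in Theorem 4, where they match in the leading constant of the exponent.

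(iv) *Role of small effects.* For these designs, other than the binary one, the worst case over a ball around the origin is attained at $\|\theta\|$ of order $(L/n^{1/2})^{-1/7}$. When $L=n$ the resulting rate is $n^{-5/14}$.

Several ingredients have precedents. Comparison within pairs goes back to Holt and Prentice (1974), and the use of short durations to the papers above. Our weights are related to higher-order orthogonal scores (Waterman and Lindsay, 1996; Bonhomme et al., 2024), and estimation by tests over a net follows Le Cam (1973). The lower bounds draw on the link between mixtures and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011), and on randomizing a nuisance sequence as in Wang et al. (2008). The additional difficulty here is that the approximation must hold at all times at once, along sample paths with bounded hazards.

Section 2 specifies the model, and Section 3 introduces the estimating function. Section 4 states the minimax results. Sections 5 and 6 cover implementation and examples, and Section 7 concludes. Conditions and proofs are collected in the Appendix.

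## 2. Cox model with unlabelled baseline changes

Let $X_1,\dots,X_n$ be independent draws from a law $Q$ on $\mathbb R^p$ with bounded support $\mathcal X$. Given the covariates, the failure times $T_i$ are independent with hazards (1). We observe $X_i$ together with $N_i(t)=I(T_i\le t)$ and $Y_i(t)=I(T_i\ge t)$ for $0\le t\le\tau$. Put $\Lambda_i(t)=\int_0^t\lambda_i(s)\,ds$ and $r_\theta(x)=\exp(\theta^Tx)$.

The parameter $\theta$ lies in a closed ball $\Theta$. For a fixed $B>1$ and $0\le L\le n$, let $\mathcal H_n(L)$ be the class of non-random sequences of measurable functions on $[0,\tau]$ with
$$B^{-1}\le\lambda_i\le B,\qquad \#\{i<n:\lambda_i\ne\lambda_{i+1}\}\le L .$$
The choice $L=n$ allows a separate baseline for each subject. Accuracy is measured by the minimax radius
$$\mathcal R_n=\inf\Big\{\delta>0:\ \text{some estimator satisfies }\sup_{\theta\in\Theta,\ \lambda\in\mathcal H_n(L)}P_{\theta,\lambda}(\|\hat\theta-\theta\|>\delta)\le\tfrac14\Big\}.$$
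Estimators may use the entire data and may depend on $L$. Throughout,
$$M=\max(1,\ L/n^{1/2}).$$

Consider first a partition into $K$ sub-datasets, and let $U(\theta)$ be the sum of their Cox partial scores. On a homogeneous sub-dataset the sensitivity and variability matrices of the partial score coincide. Hence $U(\theta)=0$ is the first-order form of the Rao-CD equation. The case $K=1$ is the full-data analysis.

**Proposition 1.** *Assume conditions (C1) and (C2) of Appendix A. Fix $\theta\ne0$ in $\Theta$ and let $M\to\infty$. There is $c>0$ such that, for any non-random partitions into sub-datasets of size at least two,*
$$\sup_{\lambda\in\mathcal H_n(L)}P_{\theta,\lambda}\big(U\text{ has no zero within distance }cL/n\text{ of }\theta\big)\to1 .$$

## 3. Estimating functions from adjacent records

### 3.1. Definition

Form the $\bar n=\lfloor n/2\rfloor$ pairs $(2j-1,2j)$. For a candidate value $\vartheta$ and a window $h\in(0,\tau]$, define the contrast
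$$\xi_j(\vartheta)=\int_0^h\left\{\frac{Y_{2j}(t)\,dN_{2j-1}(t)}{r_\vartheta(X_{2j-1})}-\frac{Y_{2j-1}(t)\,dN_{2j}(t)}{r_\vartheta(X_{2j})}\right\}.$$
For an integer $d\ge1$, let
$$z(x)=\big(x^T,\,1,\,r_\vartheta(x),\dots,r_\vartheta(x)^{d-1}\big)^T .$$
Write $\hat E$ for the average over $X_1,X_3,\dots,X_{2\bar n-1}$, and put $\hat G=\hat E(zz^T)$ and $G=E\{z(X)z(X)^T\}$. Let $w(x)$ consist of the first $p$ coordinates of $\hat G^{-1}z(x)$. Our estimating function is
$$\Psi(\vartheta)=\frac1{\bar nh}\sum_{j=1}^{\bar n}w(X_{2j-1})\,\xi_j(\vartheta).\tag{2}$$
It is the coefficient of $x$ in the least squares regression of $\xi_j/h$ on $z$. By construction,
$$\hat E(wx^T)=I_p,\qquad \hat E(w\,r_\vartheta^k)=0\quad(0\le k<d).\tag{3}$$

### 3.2. Double robustness

For any fixed bounded function $w$, a direct calculation at the true $\theta$ gives
$$E\{w(X_{2j-1})\xi_j(\theta)\}=\int_0^h(\lambda_{2j-1}-\lambda_{2j})(t)\;E\{w(X)e^{-r_\theta(X)\Lambda_{2j-1}(t)}\}\;E\{e^{-r_\theta(X)\Lambda_{2j}(t)}\}\,dt .$$
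The first factor vanishes for all but at most $L$ pairs. The second is of order $(h\|\theta\|)^d$ for every pair when $w$ is orthogonal to polynomials in $r_\theta$ of degree below $d$.

The cost of this orthogonality is governed by
$$\gamma_d(\vartheta)=\min_{\|v\|=1}\ \min_{\deg P<d}\ \big\|v^TX-P\{r_\vartheta(X)\}\big\|_{L^2(Q)} .$$
This suggests an estimation error of order
$$\gamma_d(\theta)^{-1}\big\{(nh)^{-1/2}+(L/n)(h\|\theta\|)^d\big\}.\tag{4}$$
Proposition 3 in Section 5 makes (4) precise.

## 4. Large sample properties

All theorems assume (C1) and (C2): the covariates are bounded with a non-singular covariance matrix, and $Q$, $\Theta$, $B$ and $\tau<\infty$ are fixed. Condition (C3) says that $\mathcal X$ is convex and $Q$ has a density bounded away from zero on it.

### 4.1. The root-$n$ threshold

**Theorem 1.** *Under (C1) and (C2), $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}M^{1/3}$ for all large $n$. Moreover, $\mathcal R_n=O(n^{-1/2})$ if and only if $L=O(n^{1/2})$.*

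Since $L/n=n^{-1/2}M$ past the threshold, the upper bound already improves on the error in Proposition 1.

### 4.2. Minimax rates

**Theorem 2.** *Assume (C1) and (C2), and let the origin be an interior point of $\Theta$.*

*(a) If $p=1$ and $\mathcal X$ has two points, then $\mathcal R_n\asymp n^{-1/2}M^{1/3}$.*

*(b) If $p=1$ and $\mathcal X$ has at least three points, or if $p\ge1$ and (C3) holds, then*
$$\mathcal R_n\asymp n^{-1/2}M^{2/7}.$$

**Remark 1.** The exponent $2/7$ can be read from (4). With $d=1$, the best window gives $n^{-1/2}(1+M\|\theta\|)^{1/3}$, which is small for weak effects. With $d=2$, $\gamma_2$ is of order $\|\theta\|$, because $r_\theta$ is almost linear near the origin. The best window then gives $n^{-1/2}\|\theta\|^{-1}(1+M\|\theta\|^2)^{1/5}$, which is small for strong effects. The two orders cross at $\|\theta\|=M^{-1/7}$, and the lower bound shows that no procedure does better there.

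Away from the origin, each additional covariate value improves the rate.

**Theorem 3.** *Assume (C1) and (C2), and let $0\notin\Theta$. If $p=1$ and $\mathcal X$ has $J\ge2$ points, then*
$$\mathcal R_n\asymp n^{-1/2}M^{1/(2J-1)}.$$

For continuous covariates, let $\omega(\theta)=\max_{\mathcal X}\theta^Tx-\min_{\mathcal X}\theta^Tx$ be the largest log hazard ratio, and put $\rho(\theta)=\coth\{\omega(\theta)/4\}$.

**Theorem 4.** *Assume (C1)–(C3), let $0\notin\Theta$, and put $\rho=\max_{\theta\in\Theta}\rho(\theta)$. If $M\to\infty$, then*
$$\mathcal R_n=n^{-1/2}\exp\Big[\{1+o(1)\}\,(2\log\rho\,\log M)^{1/2}\Big].$$

**Remark 2.** The lower bounds hold when $Q$ is known, when all data are in one place, and however close $B$ is to one. The upper bounds are attained by the estimator of Section 5, which depends on $Q$ only through tuning constants.

The improvement on order $L/n$ requires some restriction on large hazards.

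**Proposition 2.** *Assume (C1) and (C2), with $p=1$ and $\mathcal X$ finite. If the requirement $\lambda_i\le B$ in $\mathcal H_n(L)$ is replaced by integrability of $\lambda_i$, then $\mathcal R_n\ge cL/n$.*

## 5. Implementation

The estimator has two stages.

*Pilot.* Let $\bar X_F$ be the mean covariate of the subjects who fail by time $n^{-1/3}$. Put $\hat\mu(\vartheta)=\sum_iX_ir_\vartheta(X_i)/\sum_ir_\vartheta(X_i)$, and let $\tilde\theta$ minimize $\|\hat\mu(\vartheta)-\bar X_F\|$ over $\Theta$.

*Refinement.* Fix a target accuracy $\delta_n$ and a maximal $\delta_n$-separated subset of $\Theta$, called the grid. Attach non-random tuning values $(d,h,D)$ to each $\vartheta$. Call $\vartheta$ *admissible* if
$$\max_j\|z(X_{2j-1})\|^2\le n^{1/3}\sigma_{\min}(\hat G)\quad\text{and}\quad \hat E\|w\|^2\le D^2,\tag{5}$$
where $\sigma_{\min}$ denotes the smallest eigenvalue. Let $\hat\theta$ minimize $\|\Psi(\vartheta)\|$ over the admissible grid points within distance $n^{-1/4}$ of $\tilde\theta$. If either stage is undefined, return the centre of $\Theta$.

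For a given $\vartheta$, both (2) and (5) are functions of sums and maxima over pairs. They can therefore be evaluated by Map and Reduce operations without pooling the records.

**Proposition 3.** *Under (C1) and (C2) there are constants $c_1,C_0>0$ with the following property. Suppose that $\delta_n=o(n^{-1/4})$ and that, uniformly in $\vartheta\in\Theta$ for large $n$,*

*(T1) $d\le\log n$, $\ \sup_{\mathcal X}\|z\|^2=o(n^{1/3})\,\sigma_{\min}(G)$, and $D\ge(2p)^{1/2}/\gamma_d(\vartheta)$;*

*(T2) $n^{-2/3}\le h\le\tau$ and $Dh\le c_1$;*

*(T3) $D\{(nh)^{-1/2}+(L/n)(C_0h\|\vartheta\|)^d\}\le\delta_n$.*

*Then $\|\hat\theta-\theta\|=O_p(\delta_n)$ uniformly over $\Theta\times\mathcal H_n(L)$.*

**Table 1.** Tuning values. Here $C$ is large, $c_0$ is small, and $\rho_2>\rho$ is arbitrary.

| Setting | $d$ | $h$ | $D$ |
|---|---|---|---|
| Theorems 1 and 2(a) | $1$ | $c_0M^{-2/3}$ | $C$ |
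| Theorem 2(b), $\lVert\vartheta\rVert<M^{-1/7}$ | $1$ | $c_0M^{-4/7}$ | $C$ |
| Theorem 2(b), $\lVert\vartheta\rVert\ge M^{-1/7}$ | $2$ | $c_0M^{-4/7}\lVert\vartheta\rVert^{-2}$ | $C/\lVert\vartheta\rVert$ |
| Theorem 3 | $J-1$ | $c_0M^{-2/(2J-1)}$ | $C$ |
| Theorem 4 | $\lceil\{\log M/(2\log\rho_2)\}^{1/2}\rceil$ | $c_0M^{-1/d}$ | $C\rho_2^{\,d}$ |

## 6. Several examples

### 6.1. Randomized trials

Suppose that a dose is randomized identically at all centres, that the centre labels are lost, and that the hazards are bounded as in Section 2. The cube root for two arms is the familiar trade-off from using short durations. A third dose improves the rate of convergence itself, because the model constrains how heterogeneity can bend the dose–response curve.

**Table 2.** Orders of the worst-case error.

| Method and design | $L=n^{3/4}$ | $L=n$ |
|---|---|---|
| Summed partial scores | at least $n^{-1/4}$ | inconsistent |
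| Optimal, two arms | $n^{-5/12}$ | $n^{-1/3}$ |
| Optimal, three or more doses, origin interior to $\Theta$ | $n^{-3/7}$ | $n^{-5/14}$ |
| Optimal, three doses, $0\notin\Theta$ | $n^{-9/20}$ | $n^{-2/5}$ |

### 6.2. Frailty models

Let the $\lambda_i$ be random processes with values in $[B^{-1},B]$, independent of the covariates. Conditioning on them shows that all our upper bounds apply with $L=n$.

For example, assume (C3), and suppose that the minimum over $\Theta$ of the largest hazard ratio $e^{\omega(\theta)}$ is 9. Then $\rho=2$, and $\theta$ can be estimated with error
$$n^{-1/2}\exp[\{1+o(1)\}(\log2\,\log n)^{1/2}].$$
This covers mixed proportional hazards models whose frailty and baseline are bounded above and below. The rate is faster than that of Horowitz (1999) and needs no smoothness, although he assumed only moments of the frailty. Our lower bounds do not apply to this submodel.

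## 7. Concluding remarks

In the model of Section 2, no refinement of the Rao-CD method can retain the root-$n$ rate under more than order $n^{1/2}$ unlabelled baseline changes. Beyond that point, however, the unavoidable loss is much smaller than the bias of the partial likelihood. Under (C3), with effects bounded away from zero, the loss is subpolynomial.

The results have several limitations. The tuning uses the bound $L$, and adaptation to it is not addressed. The covariate law must be common to all cohorts, and the upper bounds assume a common end of follow-up. Weibull hazards with different shapes, as used in the experiment of Zhou and Song (2017), violate our boundedness condition near time zero, and Proposition 2 shows that this condition cannot simply be removed. Finally, the theory is asymptotic, and we have not studied the estimator numerically. The rates under smoothness of the hazards in time, and under unbounded hazards with continuous covariates, remain to be found.

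## Appendix A. Notation and conditions

(C1) The law $Q$ does not depend on $n$, has bounded support $\mathcal X\subset\mathbb R^p$, and has a non-singular covariance matrix.

(C2) The constants $B>1$ and $0<\tau<\infty$, and the closed ball $\Theta\subset\mathbb R^p$ of positive radius, do not depend on $n$.

(C3) The set $\mathcal X$ is convex, and $Q$ has a Lebesgue density bounded away from zero on $\mathcal X$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $n$, $L$ or the baselines, nor on the order $d$ when it grows. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$.

## Appendix B. Proofs of the main theorems

### B.1. Construction of the least favourable baselines

Put $\varepsilon=L/(32n)$. A *sparse prior* draws the $\lambda_i$ independently of each other and of the covariates. With probability $1-\varepsilon$ it sets $\lambda_i\equiv1$. Otherwise subject $i$ is *exceptional*, and $\lambda_i$ is drawn from a fixed law on the permitted hazard functions. Under a sparse prior the records are independent and identically distributed.

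**Lemma 1.** *Let $\theta,\theta'\in\Theta$ each be equipped with a sparse prior. If the two resulting laws of one record have $\chi^2$-divergence at most $1/(5n)$, then $\mathcal R_n\ge\|\theta-\theta'\|/2$.*

*Proof.* The total variation distance between the two samples is at most $\frac12(e^{1/5}-1)^{1/2}<1/4$. For $\delta<\|\theta-\theta'\|/2$, the two probabilities of an error exceeding $\delta$ therefore sum to more than $3/4$.

Each exceptional subject creates at most two changes. By Markov's inequality, each prior gives mass at most $1/16$ to the complement of $\mathcal H_n(L)$. An estimator with worst-case error probability at most $1/4$ would thus make the sum at most $5/8$, a contradiction. ∎

Let $\mathcal E$ be an open disc or ellipse, symmetric about the real axis, whose closure lies in $\{r\in\mathbb C:\operatorname{Re}r>0\}$. Suppose that $r_\theta(\mathcal X)\subset\mathcal E$. Let $\mathcal A$ be the real Banach space of bounded analytic functions on $\mathcal E$ that are real on the real axis, with the supremum norm $\|\cdot\|_{\mathcal E}$.

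An *expansion of order $d$* consists of:

- linear functionals $\ell_0,\dots,\ell_d$ on $\mathcal A$ of norm at most one;
- real polynomials $P_0,\dots,P_d$, where $P_k$ has degree at most $k$ and its coefficients have absolute sum at most $A^{k+1}$;
- numbers $e_1,\dots,e_{d+1}$ such that, for $r\in r_\theta(\mathcal X)$ and $f\in\mathcal A$,
$$|P_k(r)|\le e_k\quad(1\le k\le d),\qquad \Big|f(r)-\sum_{k=0}^d\ell_k(f)P_k(r)\Big|\le e_{d+1}\|f\|_{\mathcal E}.\tag{6}$$

**Lemma 2.** *There is $c_*>0$, depending only on $\mathcal E$, $A$, $B$ and $\tau$, with the following property. Let $L\ge n^{1/2}$ and $a>0$, and let $\theta$ and $(1+an^{-1/2})\theta$ belong to $\Theta$. If an expansion of order $d$ satisfies*
$$a\le c_*M,\qquad a^2(d+1)\Big\{\sum_{k=1}^dk^2e_k^2\,(a/M)^{1/k}+e_{d+1}^2\Big\}\le c_*,\tag{7}$$
*then $\mathcal R_n\ge a\|\theta\|/(2n^{1/2})$.*

*Proof.* Put $\eta=an^{-1/2}$, so that $\eta/\varepsilon=32a/M$. Taking $c_*\le1$ ensures that $\eta\le1$. Write $r=r_\theta(x)$.

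Choose $\kappa\in(0,1/4]$ such that $[1-2\kappa,1+2\kappa]\subset[B^{-1},B]$ and $\kappa\tau\sup_{\mathcal E}|r|\le1/2$. Let $\mathcal I=[1-\kappa,1+\kappa]$.

*Step 1: the first prior.* At the parameter $(1+\eta)\theta$, give each exceptional subject a constant hazard drawn uniformly from $\mathcal I$. The survival function given $x$ is $F_0(t)=S(tr^{1+\eta})$, where
$$S(y)=(1-\varepsilon)e^{-y}+\frac{\varepsilon}{2\kappa}\int_{\mathcal I}e^{-yb}\,db .\tag{8}$$

*Step 2: a time-dependent perturbation of the mixing density.* Take a smooth probability density $\varphi$, supported in the interior of $\mathcal I$, with $\|\varphi^{(j)}\|_\infty\le C^{j+1}(j!)^2$ for all $j$. An infinite convolution of uniform densities with widths proportional to $j^{-2}$ has this property (Hörmander, 1990, Theorem 1.3.5).

Let $\Phi(y)=\int e^{-yb}\varphi(b)\,db$. For $t\le\tau$ and $r\in\mathcal E$, the choice of $\kappa$ gives $|e^{tr}\Phi(tr)-1|\le e^{1/2}-1<2/3$. Hence
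$$f_t(r)=\frac{S(tr^{1+\eta})-S(tr)}{\eta\,tr\,\Phi(tr)}=\frac{\log r}{\Phi(tr)}\int_0^1S'(tr^{1+s\eta})\,r^{s\eta}\,ds$$
defines a continuously differentiable map from $[0,\tau]$ into $\mathcal A$, with $\|f_t\|_{\mathcal E}+\|\partial_tf_t\|_{\mathcal E}\le C$.

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. Put $\zeta_0\equiv1$ and $\zeta_k(t)=\zeta(t/t_k)$ for $k\ge1$, with $t_k>0$ chosen below. For $t>0$ define
$$g_t(b)=\frac\eta\varepsilon\sum_{k=0}^d\zeta_k(t)\,\ell_k(f_t)\,\big\{P_k(t^{-1}\partial_b)\varphi'\big\}(b).$$
Thus the term of degree $k$ is switched on at time $t_k$. Integration by parts gives $\int g_t=0$ and
$$\varepsilon\int e^{-trb}g_t(b)\,db=\eta\,tr\,\Phi(tr)\sum_{k=0}^d\zeta_k(t)\ell_k(f_t)P_k(r).\tag{9}$$

For $k\ge1$ and $t\le\tau$, the bounds on $P_k$ and $\varphi$ give $|P_k(t^{-1}\partial_b)\varphi'|\le(Ck^2/t)^k$. The same bound, with a larger $C$, holds after applying $t\partial_t$. Also $|t\zeta_k'(t)|\le C$, and $\zeta_k$ vanishes for $t\le t_k$. Therefore, for a constant $C_1$,
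$$|g_t(b)|+t|\partial_tg_t(b)|\le\frac\eta\varepsilon\Big\{C_1+\sum_{k=1}^d(C_1k^2/t_k)^k\Big\}.$$
Set $t_k=9C_1k^2(\eta/\varepsilon)^{1/k}$. The right-hand side is then at most $32C_1c_*+1/8$, which is at most $1/4$ for small $c_*$.

*Step 3: realization by bounded hazards.* By Step 2, $(2\kappa)^{-1}+g_t$ is a probability density on $\mathcal I$ that is bounded below by one. Let $b_t(v)$, $0<v<1$, be its quantile function. Implicit differentiation gives
$$t\,|\partial_tb_t(v)|\le\int_{\mathcal I}t\,|\partial_tg_t(b)|\,db\le\kappa .$$
It follows that $\Lambda(t)=t\,b_t(v)$ is a cumulative hazard whose derivative lies in $[1-2\kappa,1+2\kappa]$.

At the parameter $\theta$, give each exceptional subject this baseline, with $v$ uniform on $(0,1)$. The survival function given $x$ is
$$F_1(t)=S(tr)+\varepsilon\int e^{-trb}g_t(b)\,db .$$

*Step 4: the divergence.* By (9) and the definition of $f_t$,
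$$F_0(t)-F_1(t)=\eta\,tr\,\Phi(tr)\Big[\sum_{k=1}^d\{1-\zeta_k(t)\}\ell_k(f_t)P_k(r)+f_t(r)-\sum_{k=0}^d\ell_k(f_t)P_k(r)\Big].$$
Differentiate in $t$, and apply (6) to both $f_t$ and $\partial_tf_t$. This gives
$$|F_0'(t)-F_1'(t)|\le C\eta\Big\{\sum_{k=1}^de_kI(t\le2t_k)+e_{d+1}\Big\}.$$
The density $-F_0'$ and the censoring probability $F_0(\tau)$ are bounded below. Moreover, $\{F_0(\tau)-F_1(\tau)\}^2\le\tau\int_0^\tau(F_0'-F_1')^2dt$. The covariate law is $Q$ under both priors, so the $\chi^2$-divergence for one record is at most
$$C\eta^2(d+1)\Big(\sum_{k=1}^de_k^2t_k+e_{d+1}^2\Big).$$
Since $t_k\le Ck^2(a/M)^{1/k}$, condition (7) makes this at most $1/(5n)$ for small $c_*$. Lemma 1 completes the proof. ∎

### B.2. Proofs of the lower bounds in Theorems 1–4

With all $\lambda_i\equiv1$, the $\chi^2$-divergence for one record between $\theta$ and $\theta'$ is at most $C\|\theta-\theta'\|^2$. Hence $\mathcal R_n\ge cn^{-1/2}$ for every $L$. This settles the case $L<n^{1/2}$, so assume $L\ge n^{1/2}$.

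In each application below, $an^{-1/2}\to0$ and $\theta$ stays away from the boundary of $\Theta$. Both parameters in Lemma 2 therefore lie in $\Theta$ for large $n$.

*Theorems 2(a) and 3.* Fix an interior point $\theta\ne0$. Let $r_1,\dots,r_J$ be the values of $r_\theta(X)$, and let $\mathcal E$ be a permitted disc containing them. Newton's interpolation formula at these nodes has polynomials $\prod_{j\le k}(r-r_j)$, and its functionals are divided differences, which are bounded on $\mathcal A$. After rescaling, it is an expansion of order $J-1$ with $e_k\le C$ for $k<J$ and $e_J=0$.

Condition (7) holds if $a/M$ and $a^2(a/M)^{1/(J-1)}$ are small enough. This is so for $a=cM^{1/(2J-1)}$ with $c$ small.

*Theorem 2(b).* Let $\mathcal E=\{|r-1|<1/2\}$. Take $\|\theta\|=c'M^{-1/7}$, with $c'$ so small that the ball of radius $2c'$ about the origin lies in $\Theta$ and $|r_\theta-1|\le1/4$ on $\mathcal X$. Use the Taylor expansion of order two,
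$$\ell_k(f)=2^{-k}f^{(k)}(1)/k!,\qquad P_k(r)=2^k(r-1)^k .$$
Cauchy's inequalities show that the $\ell_k$ have norm at most one, and that (6) holds with $e_k=CM^{-k/7}$ for $k=1,2,3$.

For $a=cM^{3/7}$ with $c\le1$, the second expression in (7) is at most
$$Cc^2M^{6/7}\big(M^{-2/7}M^{-4/7}+M^{-4/7}M^{-2/7}+M^{-6/7}\big)=3Cc^2 .$$
Thus (7) holds for small $c$, and $\mathcal R_n\ge\frac12cc'n^{-1/2}M^{2/7}$.

*Theorems 1 and 4.* Let $M\to\infty$, and fix an interior point $\theta\ne0$. Let $[r_-,r_+]$ be the smallest interval containing $r_\theta(\mathcal X)$. For $1<\rho_1<\rho(\theta)$, let $\mathcal E$ be the ellipse with foci $r_\pm$ and semi-major axis $(r_+-r_-)(\rho_1+\rho_1^{-1})/4$. Its closure lies in the right half-plane, because
$$\rho(\theta)+\rho(\theta)^{-1}=2\coth\{\omega(\theta)/2\}=2(r_++r_-)/(r_+-r_-).$$

By Bernstein's theorem, the $k$th Chebyshev coefficient of $f\in\mathcal A$ on $[r_-,r_+]$ has modulus at most $2\rho_1^{-k}\|f\|_{\mathcal E}$ (Trefethen, 2013, Theorem 8.1). Take $P_k$ to be $2\rho_1^{-k}$ times the $k$th Chebyshev polynomial of this interval. This gives expansions of every order, with a common $A$ and with $e_k=C\rho_1^{-k}$.

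Fix $s\in(0,1)$, and take $d=\lceil\log M\rceil$ and $a=\exp\{s(2\log\rho_1\log M)^{1/2}\}$, so that $a=M^{o(1)}$. The arithmetic–geometric mean inequality gives, for every $k\ge1$,
$$\rho_1^{-2k}(a/M)^{1/k}\le\exp\big[-2\{2\log\rho_1\log(M/a)\}^{1/2}\big].$$
Also $e_{d+1}^2\le CM^{-2\log\rho_1}$. The second expression in (7) therefore tends to zero. Applying Lemma 2, and then letting $s\uparrow1$ and $\rho_1\uparrow\rho(\theta)$, we obtain
$$\liminf\ \frac{\log(n^{1/2}\mathcal R_n)}{(\log M)^{1/2}}\ge\{2\log\rho(\theta)\}^{1/2}.$$

Continuity of $\rho(\cdot)$ gives the lower bound in Theorem 4. The argument did not use (C3). Applied along a subsequence, it shows that $n^{1/2}\mathcal R_n$ is unbounded whenever $M$ is, as claimed in Theorem 1. ∎

### B.3. Proof of Proposition 3

All bounds are uniform over $\Theta\times\mathcal H_n(L)$.

*Step 1: the pilot.* Put $h_0=n^{-1/3}$. For a bounded function $g$,
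$$E\{g(X_i)N_i(h_0)\}=\Lambda_i(h_0)E\{g(X)r_\theta(X)\}+O(h_0^2),$$
and the variance is $O(h_0)$. Since $\sum_i\Lambda_i(h_0)\ge nh_0/B$, it follows that
$$\bar X_F=\frac{E\{Xr_\theta(X)\}}{E\{r_\theta(X)\}}+O_p(n^{-1/3})=\hat\mu(\theta)+O_p(n^{-1/3}).$$

The Jacobian of $\hat\mu$ is a weighted sample covariance matrix whose weights have bounded ratios. With probability tending to one, it is at least $cI_p$ throughout the convex set $\Theta$. Hence
$$c\|\tilde\theta-\theta\|\le\|\hat\mu(\tilde\theta)-\hat\mu(\theta)\|\le2\|\bar X_F-\hat\mu(\theta)\|=O_p(n^{-1/3}).$$

*Step 2: the conditional mean.* Fix a grid point $\vartheta$ for which $\Delta=\vartheta-\theta$ satisfies $\|\Delta\|\le2n^{-1/4}$. For pair $j$, write $\lambda=\lambda_{2j-1}$ and $\lambda^*=\lambda_{2j}$, with integrals $\Lambda$ and $\Lambda^*$. Put $H_\Delta(t)=E\{e^{-\Delta^TX-r_\theta(X)\Lambda^*(t)}\}$. The mean of $\xi_j(\vartheta)$ given $X_{2j-1}=x$ is
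$$m_j(x)=\int_0^he^{-r_\theta(x)\Lambda(t)}\big\{\lambda(t)e^{-\Delta^Tx}H_0(t)-\lambda^*(t)H_\Delta(t)\big\}\,dt .$$
In particular, $|m_j|\le Ch$. The expression in braces equals
$$(\lambda-\lambda^*)H_0-\lambda H_0\,\Delta^Tx+\lambda^*(H_0-H_\Delta)+O(\|\Delta\|^2).$$

The second and third terms are $O(\|\Delta\|)$, and against them we use $e^{-r_\theta\Lambda}=1+O(h)$. Against the first term we use
$$e^{-r_\theta\Lambda}=e^{-r_\vartheta\Lambda}+O(h\|\Delta\|)=e^{-\Lambda}\sum_{k<d}\frac{\{(1-r_\vartheta)\Lambda\}^k}{k!}+O\big\{(C_0h\|\vartheta\|)^d+h\|\Delta\|\big\},$$
where $C_0$ is chosen so that $B|r_\vartheta-1|\le C_0\|\vartheta\|$ on $\mathcal X\times\Theta$. Consequently,
$$m_j(x)=\Pi_j\{r_\vartheta(x)\}-h\alpha_j\,\Delta^Tx+R_j(x).$$
Here $\Pi_j$ is a polynomial of degree below $d$, the number $\alpha_j=h^{-1}\int_0^h\lambda H_0\,dt$ lies in $[c,C]$, and
$$|R_j|\le Ch\big\{\|\Delta\|^2+h\|\Delta\|+I(\lambda_{2j-1}\ne\lambda_{2j})(C_0h\|\vartheta\|)^d\big\}.$$

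Let $\mathcal G$ be generated by the empirical distribution of the odd-indexed covariates in the pairs. The function $w$ and admissibility are $\mathcal G$-measurable. Given $\mathcal G$, these covariates are assigned to the pairs by a uniform random permutation.

Suppose that $\vartheta$ is admissible, and let $\bar\alpha$ be the average of the $\alpha_j$. By (3),
$$E\{\Psi(\vartheta)\mid\mathcal G\}=\frac1{\bar nh}\sum_j\hat E(wm_j)=-\bar\alpha\Delta+\frac1{\bar nh}\sum_j\hat E(wR_j).$$
By (5) and (T3), the last term has norm at most $CD(\|\Delta\|+h)\|\Delta\|+C\delta_n$. Condition (T3) also implies $D=o(n^{1/4})$, so $D\|\Delta\|\to0$. If $c_1$ in (T2) is small enough, then for large $n$,
$$c\|\Delta\|-C\delta_n\le\|E\{\Psi(\vartheta)\mid\mathcal G\}\|\le C\|\Delta\|+C\delta_n.\tag{10}$$

*Step 3: fluctuations.* For admissible $\vartheta$, the Cauchy–Schwarz inequality and (5) give $\|w\|^2\le(\hat E\|w\|^2)\,z^T\hat G^{-1}z\le D^2n^{1/3}$ at every $X_{2j-1}$.

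Given the ordered odd-indexed covariates, the $\xi_j$ are independent and bounded, with second moments at most $Ch$. Apply Bernstein's inequality to each coordinate, using $nh\ge n^{1/3}$. For $y\ge1$, the event
$$\Big\|\sum_jw(X_{2j-1})\{\xi_j-m_j(X_{2j-1})\}\Big\|>yD(nh)^{1/2}$$
has conditional probability at most $Ce^{-cy}$.

Next, given $\mathcal G$, list the covariate values as $x_1,\dots,x_{\bar n}$ in decreasing order of $\|w\|$. The remaining sum is $\sum_lw(x_l)m_{\pi(l)}(x_l)$, where $\pi$ is a uniform permutation. Exchanging $\pi(l)$ with a later entry changes this sum by at most $Ch\|w(x_l)\|$. The martingale obtained by revealing $\pi(1),\pi(2),\dots$ therefore has increments bounded by the same quantities. By Azuma's inequality, a deviation from the mean exceeding $yDhn^{1/2}$ has probability at most $Ce^{-cy^2}$.

Dividing both sums by $\bar nh$ and using (T3) and $h\le\tau$, we find that for admissible $\vartheta$ and $y\ge1$,
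$$P\big[\|\Psi(\vartheta)-E\{\Psi(\vartheta)\mid\mathcal G\}\|>y\delta_n\ \big|\ \mathcal G\big]\le Ce^{-cy}.\tag{11}$$

*Step 4: selection.* Let $\vartheta_0$ be a grid point within $\delta_n$ of $\theta$. At this point (T1) gives, in Frobenius norm,
$$E\|G^{-1/2}(\hat G-G)G^{-1/2}\|_F^2\le\frac{E(z^TG^{-1}z)^2}{\bar n}\le\frac{(p+d)\sup_{\mathcal X}\|z\|^2}{\bar n\,\sigma_{\min}(G)}\to0 .$$
Thus $\hat G\ge G/2$ with probability tending to one.

Now $\hat E(ww^T)$ is the leading $p\times p$ block of $\hat G^{-1}$, and the corresponding block of $G^{-1}$ has largest eigenvalue $\gamma_d^{-2}$. Hence $\vartheta_0$ is admissible with probability tending to one. By Step 1, with probability tending to one, it is also a candidate and all candidates lie within $2n^{-1/4}$ of $\theta$. By (10) and (11), $\|\Psi(\vartheta_0)\|=O_p(\delta_n)$.

There are at most $Ck^p$ grid points with $k\delta_n\le\|\Delta\|<(k+1)\delta_n$. Let $c$ be the constant in (10), and let $k_0$ be large. By (10) and (11), the probability that some admissible point with $k_0\delta_n\le\|\Delta\|\le2n^{-1/4}$ has $\|\Psi\|\le ck_0\delta_n/2$ is at most $\sum_{k\ge k_0}Ck^pe^{-c'k}$. This tends to zero as $k_0\to\infty$, which proves the proposition. ∎

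### B.4. Proofs of the upper bounds in Theorems 1–4

**Lemma 3.** *Under (C1) and (C2), the following bounds hold uniformly in $\vartheta\in\Theta$.*

*(a) If $d=1$, or if $d=J-1$ in the setting of Theorem 3, then $\gamma_d\ge c$ and $\sigma_{\min}(G)\ge c$.*

*(b) In the setting of Theorem 2(b), with $d=2$ and $\vartheta\ne0$, we have $\gamma_2\ge c\|\vartheta\|$ and $\sigma_{\min}(G)\ge c\|\vartheta\|^4$.*

*(c) In the setting of Theorem 4, for any fixed $\rho_2>\rho$ and all $d\ge1$, we have $\gamma_d\ge c\rho_2^{-d}$ and $\sigma_{\min}(G)\ge C^{-d}$.*

*Proof.* Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm, and note that $\gamma_d^2\ge\sigma_{\min}(G)$.

(a) The case $d=1$ follows from (C1). If $\deg P\le J-2$, then the $(J-1)$th derivative of $\log r-P(r)$ never vanishes. By Rolle's theorem, this function has at most $J-1$ positive zeros. Also, a non-zero $P$ has at most $J-2$ zeros. The coordinates of $z$ are thus linearly independent on $\mathcal X$, and compactness of $\Theta$ gives the claim.

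(b) Write $\vartheta=su$ with $s>0$ and $\|u\|=1$. Define
$$q_{s,u}(x)=s^{-2}\big(e^{su^Tx}-1-su^Tx\big),\qquad q_{0,u}(x)=(u^Tx)^2/2 .$$
Each of these functions is strictly convex in $u^Tx$, so it is not affine on $\mathcal X$ under either hypothesis. By continuity and compactness, the Gram matrix of $(x,1,q_{s,u})$ is uniformly positive definite.

Consider
$$f=v^Tx+\alpha+\beta r_\vartheta=(v+\beta su)^Tx+(\alpha+\beta)+\beta s^2q_{s,u}.$$
Each of $\|v+\beta su\|$, $|\alpha+\beta|$ and $|\beta|s^2$ is at most $C\|f\|_Q$. Hence $\|v\|\le C\|f\|_Q/s$ and $|\alpha|+|\beta|\le C\|f\|_Q/s^2$, which gives both claims.

(c) Fix $s\in(0,1)$. Consider the central part of the range of $\vartheta^TX$ that has length $(1-s)\omega(\vartheta)$. The set $\mathcal X$ contains the convex hull of a fixed ball and the two points at which $\vartheta^Tx$ is extreme. Each value in the central part is therefore taken at the centre of a ball of radius $cs$ inside $\mathcal X$.

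It follows that $r=r_\vartheta(X)$ has a density bounded below on the corresponding interval $[r_1,r_2]$, uniformly in $\vartheta$. Put $\varrho=\coth\{(1-s)\omega(\vartheta)/4\}$, and choose $s$ so small that $\sup_\Theta\varrho<\rho_2$.

Substitute $r=\frac12(r_1+r_2)+\frac12(r_2-r_1)\cos\phi$. Then $r$ is proportional to $|1+e^{i\phi}/\varrho|^2$, so
$$\log r=\text{constant}+2\sum_{k\ge1}(-1)^{k-1}k^{-1}\varrho^{-k}\cos k\phi .$$
On $[0,\pi]$, consider the signed measure
$$\{\cos(d\phi)-\cos((d+2)\phi)\}\,\mathrm d\phi=2\sin\{(d+1)\phi\}\sin\phi\,\mathrm d\phi .$$
It has a bounded density with respect to $\mathrm dr$, and it annihilates polynomials in $r$ of degree below $d$. Its integral against $\log r$ has modulus $\pi\{\varrho^{-d}/d-\varrho^{-d-2}/(d+2)\}\ge c\varrho^{-d}/d^2$. Thus
$$\|\beta\log r-P(r)\|_Q\ge c|\beta|\rho_2^{-d}\qquad(\deg P<d).\tag{12}$$

Now let $f=v^Tx-P(r)$, and write $v=\beta\vartheta+v_\perp$ with $v_\perp^T\vartheta=0$. Integrating $f^2$ over the slices of a fixed ball on which $\vartheta^Tx$ is constant gives $\|v_\perp\|\le C\|f\|_Q$. Then (12) gives $\|v\|\le C\rho_2^d\|f\|_Q$, which is the first claim.

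It follows that $\|P(r)\|_Q\le C\rho_2^d\|f\|_Q$. Expanding $P$ in Legendre polynomials on $[r_1,r_2]$ shows that its coefficient vector has norm at most $C^d\|f\|_Q$. This proves the second claim. ∎

It remains to verify (T1)–(T3) for Table 1. We use $L/n\le n^{-1/2}M$ and $1\le M\le n^{1/2}$. In each row, the constant in $D$ is chosen first, by Lemma 3, and $c_0$ is then taken small.

*Theorems 1, 2(a) and 3.* Here $d$ is fixed and $h=c_0M^{-2/(2d+1)}\ge c_0n^{-1/3}$. Conditions (T1) and (T2) follow from Lemma 3(a). Both terms in (T3) are at most $Cn^{-1/2}M^{1/(2d+1)}$.

*Theorem 2(b).* For $\|\vartheta\|<M^{-1/7}$, conditions (T1) and (T2) hold as before. The two terms in (T3) are at most $Cn^{-1/2}M^{2/7}$ and $Cn^{-1/2}M^{1-4/7-1/7}$, which are of the same order.

For $\|\vartheta\|\ge M^{-1/7}$, Lemma 3(b) gives $\sigma_{\min}(G)\ge cn^{-2/7}$, so (T1) holds. Also $cn^{-2/7}\le h\le c_0$ and $Dh\le Cc_0M^{-1/7}$, so (T2) holds. The two terms in (T3) are at most
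$$Cn^{-1/2}M^{2/7}\quad\text{and}\quad Cn^{-1/2}M^{-1/7}\|\vartheta\|^{-3}\le Cn^{-1/2}M^{2/7}.$$

*Theorem 4.* Put $u=(\log\rho_2\log M/2)^{1/2}$. Then $d\log\rho_2=u+O(1)$ and $d^{-1}\log M=2u+O(1)$. Since $d=O\{(\log n)^{1/2}\}$, Lemma 3(c) gives (T1). We have $h=n^{-o(1)}$ and $Dh=O(e^{-u})$, which gives (T2).

Choose $c_0$ with $C_0c_0\sup_\Theta\|\vartheta\|\le1$. Then $(L/n)(C_0h\|\vartheta\|)^d\le n^{-1/2}$, and (T3) holds with
$$\delta_n=Cn^{-1/2}e^{2u}=Cn^{-1/2}\exp\{(2\log\rho_2\log M)^{1/2}\}.$$

In every case $\delta_n=O(n^{-1/3})$, so Proposition 3 yields $\mathcal R_n\le C\delta_n$ for large $n$. For Theorem 4, finally let $\rho_2\downarrow\rho$. ∎

### B.5. Proof of Proposition 1

Use the sparse prior from Step 1 of the proof of Lemma 2, now at the parameter $\theta$. Since $L\to\infty$, it gives $\mathcal H_n(L)$ mass tending to one. It suffices to prove the claim under the resulting mixture.

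Put $r_i=r_\theta(X_i)$. Under the mixture, subject $i$ has hazard $r_i\nu(tr_i)$, where $\nu=-S'/S$ and $S$ is given by (8). The quantity $-\nu'(y)$ is the variance of the exponentially tilted mixing law. On bounded sets of $y\ge0$ it is at least $c\varepsilon$.

Decompose $U(\theta)$ into a martingale, which is $O_p(n^{1/2})$, and its compensator $\bar U$. Let sub-dataset $k$ have size $n_k$, and let $\sum^{(k)}$ denote summation within it. Then
$$\theta^T\bar U=\sum_k\int_0^\tau\frac{\sum^{(k)}_{i<j}Y_iY_jr_ir_j(\log r_i-\log r_j)\{\nu(tr_i)-\nu(tr_j)\}}{\sum^{(k)}_iY_ir_i}\,dt\le-c\varepsilon V,$$
where $0/0=0$ and
$$V=\sum_kn_k^{-1}{\textstyle\sum^{(k)}_{i<j}}\,Y_i(\tau)Y_j(\tau)(\log r_i-\log r_j)^2 .$$

Since $\theta\ne0$ and $n_k\ge2$, we have $EV\ge c\sum_k(n_k-1)\ge cn/2$. Changing one record changes $V$ by at most a constant, so $\operatorname{var}(V)\le Cn$ by the Efron–Stein inequality. As $n^{1/2}=o(L)$, it follows that $\|U(\theta)\|\ge cL$ with probability tending to one. The derivative of $U$ has norm at most $Cn$ everywhere, and the claim follows. ∎

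### B.6. Proof of Proposition 2

Assume $L>0$. Fix an interior point $\theta\ne0$ of $\Theta$, and let $r_1,\dots,r_J$ be the values of $r=r_\theta(X)$. Put $\eta=c\varepsilon$ with $c$ small.

At the parameter $(1+\eta)\theta$, give an exceptional subject the constant hazard $v^{-2}$, where $v$ is uniform on $(0,1)$. The survival function given $x$ is $S(tr^{1+\eta})$, where now
$$S(y)=(1-\varepsilon)e^{-y}+\varepsilon\int_0^1e^{-y/v^2}\,dv .$$
On bounded sets of $y>0$, we have $|S'(y)|\le Cy^{-1/2}$ and $|S''(y)|\le Cy^{-3/2}$. For an exceptional subject, $\Lambda(t)-t$ has tail function $\Gamma_t(y)=(1+y/t)^{-1/2}$.

The functions $e^{-r_iy}$ are linearly independent. We can therefore choose smooth functions $\varphi_j$, supported in $(1,2)$, with $\int e^{-r_iy}\varphi_j(y)\,dy=I(i=j)$. Define
$$\tilde\Gamma_t(y)=\Gamma_t(y)+\sum_{j=1}^J\beta_j(t)\varphi_j(y),\qquad \beta_j(t)=\frac{e^{r_jt}\{S(tr_j)-S(tr_j^{1+\eta})\}}{\varepsilon r_j}.$$
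The bounds on $S$ give $|\beta_j(t)|\le C(\eta/\varepsilon)t^{1/2}$ and $|\beta_j'(t)|\le C(\eta/\varepsilon)t^{-1/2}$. For $1\le y\le2$, we have $-\partial_y\Gamma_t\ge c't^{1/2}$ and $\partial_t\Gamma_t\ge c't^{-1/2}$. So, for small $c$, $\tilde\Gamma_t(y)$ has a negative derivative in $y$ and a positive derivative in $t$ at every $y>0$.

Let $y_t(v)$ solve $\tilde\Gamma_t(y)=v$. It is increasing and continuously differentiable in $t$, and it equals $t(v^{-2}-1)$ for small $t$. Hence $t+y_t(v)$ is a cumulative hazard with derivative at least one.

At the parameter $\theta$, give an exceptional subject this baseline, with $v$ uniform. A non-negative variable with tail function $\Gamma$ has Laplace transform $1-r\int_0^\infty e^{-ry}\Gamma(y)\,dy$. The survival function at $r=r_j$ is therefore
$$S(tr_j)-\varepsilon r_je^{-r_jt}\beta_j(t)=S(tr_j^{1+\eta}).$$
The two laws of a record coincide, and Lemma 1 gives $\mathcal R_n\ge\eta|\theta|/2\ge cL/n$. ∎
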